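# When Does the Variance of Concept Activation Vectors Decay as 1/N?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Concept Activation Vector (CAV) is learned by separating a few concept examples from $N$ random ones, so it changes from run to run. Wenkmann and Garreau (2025) proved that logistic-regression CAVs are asymptotically normal. They assumed a geometric overlap condition, convergence of the intercept, convergence of the CAV itself, and exponential moments of every order. We replace these hypotheses by a necessary and sufficient condition. First, the CAV converges almost surely for every reference distribution. Second, among distributions of finite variance, asymptotic normality at rate $\sqrt N$ and the $1/N$ variance law each hold if and only if one explicit random vector is centered and square integrable. The condition can fail for an exponential distribution, and we find the exact decay exponent for all distributions with exponential tails. For bounded activations we prove a dimension-free variance bound for every $N\ge2$, whose constant is optimal up to a universal factor.

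## 1 Introduction

An explanation of a neural network is of little use if a second run of the same analysis contradicts it. This is a real risk for Testing with Concept Activation Vectors (TCAV; Kim et al., 2018). The method represents a concept by the normal vector of a linear classifier, trained in a latent layer on concept examples against randomly drawn references. Each new draw gives a new vector.

Wenkmann and Garreau (2025) studied this randomness when the concept examples are fixed and the number $N$ of references grows. Their main result (Theorem 4.1) is a central limit theorem for the CAV obtained by penalized logistic regression. Two of its four assumptions postulate that the estimator converges. A fifth, uniform integrability, is added to deduce that the variance is $\mathcal O(1/N)$. This leaves a basic question open: *for which data does the $1/N$ law hold, and what happens otherwise?*

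We answer it for the same estimator, through four results.

1. **Consistency without assumptions.** The CAV and the rescaled intercept converge almost surely for every reference distribution (Theorem 1).
2. **The exact condition for asymptotic normality.** For references of finite variance, one condition is equivalent both to the central limit theorem and to $\mathcal O(1/N)$ variance. When it fails, $N$ times the variance tends to infinity (Theorem 2). This is our main result.
3. **Slower rates.** Under exponential tails we determine the decay exponent of the variance (Theorem 3). Every exponent in $(0,1)$ occurs, as do non-Gaussian stable limits (Section 5).
4. **A sharp finite-sample bound.** For bounded activations we give an explicit bound that does not involve the dimension, and an example attaining it up to a universal factor (Theorem 4).

## 2 Related Work

**Prior analysis of CAVs.** The closest work is that of Wenkmann and Garreau (2025). The setting, the measure of variability and the formula for the limiting covariance are theirs. They also identified inputs of zero sensitivity as a source of persistent variance in TCAV scores. Schnoor et al. (2026) derive score distributions in a Gaussian model and propose a smoothed score.

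**Infinite imbalance.** Owen (2007) identified the limit of unpenalized logistic regression as an exponential tilt of the majority distribution. Glasserman and Li (2021) proved almost sure convergence for a family of empirical losses. Goldman and Zhang (2022) obtained a central limit theorem and noted that its variance can be exponentially large. All three assume that the majority distribution surrounds the minority mean and has light tails.

The limiting problem is a maximum entropy problem (Dudík et al., 2007; Fithian and Hastie, 2013). Related sufficient conditions for consistency and normality are known for Monte Carlo maximum likelihood (Geyer, 1994) and noise-contrastive estimation (Riou-Durand and Chopin, 2018). We know of no earlier converse for the present problem, and of no earlier description of the slower rates.

**Stability of regularized estimators.** Strong convexity limits the influence of a single example (Bousquet and Elisseeff, 2002). Wenkmann and Garreau combine this fact with the Efron–Stein inequality for a class-weighted hinge loss without intercept, and Theorem 4 follows the same plan. In our objective the loss terms carry no factor $1/N$, so the decay has to be extracted from the intercept equation. Louart (2026) proves variance bounds and a quantitative central limit theorem for regularized estimators in a different regime, with proportional dimension and a Poincaré inequality.

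## 3 Preliminaries and Notation

### 3.1 Generating Concept Activation Vectors

Fix a layer of a network. Let $x_1,\dots,x_n$ be the embeddings of the concept examples in that layer, and $z_1,\dots,z_N$ those of the random examples. The CAV is the slope $\beta$ of a linear classifier trained to tell the two groups apart.

The latent space may be $\mathbb R^d$ or any separable real Hilbert space, so kernel logistic regression is included. We write $u^\top v$ for the inner product and $uv^\top$ for the associated rank-one operator.

### 3.2 Calculating TCAV Scores

Take $L$ inputs of the class to be explained. Let $g_1,\dots,g_L$ be the gradients of the class logit with respect to the layer at these inputs. The *concept sensitivity* of input $l$ is $g_l^\top\beta$, and the *TCAV score* is

$$T(\beta):=\frac1L\sum_{l=1}^L\mathbf 1\{g_l^\top\beta>0\}.$$

## 4 Theoretical Analysis

### 4.1 Theoretical Setting

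The points $x_1,\dots,x_n$ are fixed and have mean $\bar x$. The points $z_1,z_2,\dots$ are independent copies of $Z\sim F_0$. Let $\sigma(s):=(1+e^{-s})^{-1}$ and fix $\lambda>0$. The pair $(\alpha_N,\beta_N)$ minimizes

$$\ell_N(\alpha,\beta):=-\sum_{i=1}^n\log\sigma\big(\alpha+\beta^\top(x_i-\bar x)\big)-\sum_{j=1}^N\log\Big(1-\sigma\big(\alpha+\beta^\top(z_j-\bar x)\big)\Big)+\frac\lambda2\|\beta\|^2. \tag{1}$$

Centering at $\bar x$ affects only the intercept. The CAV is $\beta_N$, and its *variability* is

$$\operatorname{Var}(\beta_N):=\operatorname{tr}\operatorname{Cov}(\beta_N)=\mathbb E\|\beta_N-\mathbb E\beta_N\|^2 .$$

Put $U:=Z-\bar x$, $\rho:=\lambda/n$ and $A_N:=Ne^{\alpha_N}$. Define

$$M(\beta):=\mathbb E\,e^{\beta^\top U},\qquad \Phi(\beta):=\log M(\beta)+\frac\rho2\|\beta\|^2 .$$

Both functions may take the value $+\infty$.

### 4.2 Variability of Concept Activation Vectors

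We begin with convergence, which requires no hypothesis.

**Theorem 1 (Consistency of CAVs).** *For every distribution $F_0$, the function $\Phi$ has a unique minimizer $\beta_\infty$. Almost surely,*

$$\beta_N\to\beta_\infty\qquad\text{and}\qquad A_N\to n/M(\beta_\infty)\in(0,\infty).$$

Thus Assumptions 2 and 3 of Wenkmann and Garreau always hold. To describe the fluctuations, define

$$w:=\frac{e^{\beta_\infty^\top U}}{M(\beta_\infty)},\qquad \xi:=w\,(U+\rho\beta_\infty).$$

The number $w$ is the relative weight that the limiting classifier gives to a reference example. The vector $\xi$ is that example's contribution to the gradient.

**Condition 1 (Centered, Square-Integrable Score).** $\mathbb E\|\xi\|^2<\infty$ and $\mathbb E\,\xi=0$.

The second requirement is not automatic, because $\beta_\infty$ can lie on the boundary of the set where $M$ is finite. Whenever the expectations exist, set

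$$H:=\rho I+\mathbb E\big[w\,(U+\rho\beta_\infty)(U+\rho\beta_\infty)^\top\big],\qquad \Sigma:=H^{-1}\,\mathbb E[\xi\xi^\top]\,H^{-1}.$$

**Theorem 2 (Exact Condition for Asymptotic Normality).** *Suppose that $\mathbb E\|Z\|^2<\infty$.*

*(i) If Condition 1 holds, then*

$$\sqrt N(\beta_N-\beta_\infty)\xrightarrow{D}\mathcal N(0,\Sigma).$$

*Moreover, $N\|\beta_N-\beta_\infty\|^2$ is uniformly integrable, and $N\operatorname{Cov}(\beta_N)\to\Sigma$ in trace norm.*

*(ii) If Condition 1 fails, then for every deterministic sequence $(b_N)$, there is no subsequence along which $\sqrt N\|\beta_N-b_N\|$ is bounded in probability.*

*Consequently,*

$$\lim_{N\to\infty}N\operatorname{Var}(\beta_N)=\begin{cases}\operatorname{tr}\Sigma<\infty&\text{if Condition 1 holds,}\\ +\infty&\text{otherwise.}\end{cases}$$

In words, either the variance is asymptotic to $\operatorname{tr}\Sigma/N$, or no choice of centering gives fluctuations of order $N^{-1/2}$.

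Theorem 2 contains the main theorem of Wenkmann and Garreau, with the same $\Sigma$. Their Assumption 4 asks that $\mathbb E[\|Z\|^2e^{2\beta^\top Z}]$ be finite for all $\beta\in\mathbb R^d$. This makes $Z$ and $\xi$ square integrable. It also makes $\Phi$ differentiable, so $\mathbb E\,\xi=\nabla\Phi(\beta_\infty)=0$. Their three other assumptions and their uniform integrability hypothesis can therefore be deleted.

One of those assumptions is restrictive in wide layers. The "surrounded mean" assumption requires $F_0$ to put mass strictly on both sides of every hyperplane through $\bar x$. It fails whenever the references are drawn from a pool of at most $d$ examples, since such a pool lies in a hyperplane. Theorem 2(i) covers every finite pool.

### 4.3 Rates Beyond the 1/N Law

Under exponential tails, the rate is determined by the number of finite moments of $w$. Define

$$\kappa:=\sup\{\gamma\ge1:\ \mathbb E\,w^\gamma<\infty\}\in[1,\infty].$$

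**Theorem 3 (Decay Exponent).** *Suppose that $\mathbb E\,e^{c_0\|Z\|}<\infty$ for some $c_0>0$ and that $F_0$ is not a point mass. Then*

$$\limsup_{N\to\infty}\frac{\log\operatorname{Var}(\beta_N)}{\log N}=-\min\{1,\kappa-1\}.$$

*The upper limit is a limit if $t^{-1}\log\mathbb P(\beta_\infty^\top U>t)\to-\kappa$ as $t\to\infty$.*

The slow rates are caused by rare runs. With probability about $N^{1-\kappa}$, the sample contains a single reference that moves the CAV by an amount which does not shrink with $N$.

### 4.4 A Finite-Sample Bound

Let $p_j:=\sigma(\alpha_N+\beta_N^\top(z_j-\bar x))$ be the fitted probability that $z_j$ shows the concept.

**Theorem 4 (Sharp Dimension-Free Bound).** *Suppose that $x_1,\dots,x_n$ and the support of $F_0$ lie in a set of diameter $D>0$. Then, for every $N\ge2$,*

$$\operatorname{Var}(\beta_N)\ \le\ \frac{D^2}{\lambda^2}\,\mathbb E\sum_{j=1}^Np_j^2\ \le\ \frac n\lambda\cdot\frac{e^{nD^2/\lambda}-1}{N+n}. \tag{2}$$

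*Conversely, for all $n$, $\lambda$ and $D$ there is a one-dimensional example with*

$$\lim_{N\to\infty}N\operatorname{Var}(\beta_N)\ \ge\ \frac1{64e}\cdot\frac n\lambda\big(e^{nD^2/\lambda}-1\big).$$

So the best constant in the $1/N$ law for bounded activations is known up to the factor $64e$, and its exponential growth is unavoidable.

### 4.5 Variance of Sensitivity and TCAV Scores

Theorem 2 also quantifies the effect of the borderline inputs discussed by Wenkmann and Garreau.

**Corollary 1 (Downstream Scores).** *Suppose that $\mathbb E\|Z\|^2<\infty$ and that Condition 1 holds. Then $\sqrt N\,g_l^\top(\beta_N-\beta_\infty)\xrightarrow{D}\mathcal N(0,g_l^\top\Sigma g_l)$, and the variances converge as well. Let $\mathcal B:=\{l:g_l^\top\beta_\infty=0\}$, and suppose that $g_l^\top\Sigma g_l>0$ for all $l\in\mathcal B$. Then*

$$\operatorname{Var}\big(T(\beta_N)\big)\to\frac1{2\pi L^2}\sum_{l,l'\in\mathcal B}\arcsin\frac{g_l^\top\Sigma g_{l'}}{\sqrt{(g_l^\top\Sigma g_l)(g_{l'}^\top\Sigma g_{l'})}}.$$

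*If $\mathcal B$ is empty, then $\operatorname{Var}(T(\beta_N))=o(1/N)$.*

### 4.6 Recommendations for Practice

**Recommendation 1: Inspect the fitted probabilities.** The quantity $D^2\lambda^{-2}\sum_jp_j^2$ is available after one fit, and its expectation bounds the variability. It is large when a few references carry most of the weight. A single run can miss such references, so a small value is not a guarantee.

**Recommendation 2: Match the penalty to the scale of the activations.** If $\lambda\ge nD^2$, then (2) gives $\operatorname{Var}(\rho\beta_N)\le(e-1)D^2/(N+n)$. The rescaled CAV then has the same worst-case order of variance as a difference of means.

## 5 Examples

The following examples are one-dimensional. They are verified in Appendix A.6.

**Exponential references.** Let $Z$ be standard exponential. Then $\beta_\infty$ is the solution $b<1$ of $\bar x=(1-b)^{-1}+\rho b$. The $1/N$ law holds if and only if $\bar x<2+\rho/2$. If $\bar x>2+\rho/2$, then $b\in(1/2,1)$ and

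$$\operatorname{Var}(\beta_N)=N^{1-1/b+o(1)}.$$

In that range, $N^{1-b}(\beta_N-b)/\log N$ converges to a non-degenerate stable law of index $1/b$. For instance, $\bar x=4+3\rho/4$ gives variance $N^{-1/3+o(1)}$, although the concept mean is surrounded and the CAV converges.

**Lognormal references.** Let $Z$ be lognormal and $\bar x>\mathbb EZ$. Then $\beta_\infty=0$, and $\xi=Z-\bar x$ is square integrable but not centered. The CAV tends to zero, yet $N\operatorname{Var}(\beta_N)\to\infty$. Together with the first example, this shows that each half of Condition 1 is needed.

**Cauchy references.** If $Z$ is standard Cauchy, then Condition 1 fails but $N\operatorname{Var}(\beta_N)\to0$. The finite-variance hypothesis therefore cannot be removed from Theorem 2.

## 6 Limitations

Our results concern the exact, unnormalized minimizer of (1), with fixed concept examples and fixed $\lambda>0$. They do not cover optimization noise or the hinge loss. For references of infinite variance we prove consistency but do not classify the fluctuations. The last bound in (2) is a worst-case bound and can be very loose for a given network. We report no experiments.

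## 7 Conclusion

Logistic-regression CAVs always converge. For references of finite variance, they obey the $1/N$ law exactly when the score $\xi$ is centered and square integrable. Under exponential tails, the moments of the weight $w$ determine the decay exponent, and for bounded activations the law holds at every sample size with an explicit constant. A natural next step is to measure the tail of $w$ in trained networks.

## Appendix A: Proofs of the Main Results

**Main Idea and Proof Strategy.** Eliminating the intercept leaves a strongly convex problem whose fitted probabilities sum to $n$. This bounds the error of $\beta_N$ by a sum of independent vectors evaluated at the single point $\beta_\infty$, so no moments at nearby parameters are needed. For the converse, we show that $\sqrt N$-concentration forces such a sum to be unusually small. Symmetrization then yields a second moment, as in the classical converse to the central limit theorem.

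We use the following standard results.

- **(F1)** In a separable Hilbert space, i.i.d. integrable vectors satisfy the strong law of large numbers, and i.i.d. centered square-integrable vectors satisfy the central limit theorem (Ledoux and Talagrand, 1991, Chapters 7 and 10).
- **(F2)** If $0\le X_N\xrightarrow{D}X$, all these variables are integrable, and $\mathbb EX_N\to\mathbb EX$, then $(X_N)$ is uniformly integrable (Billingsley, 1999, Theorem 3.6).
- **(F3)** Let $X$ be a square-integrable function of independent variables, and let $X^{(j)}$ be any square-integrable function of all but the $j$-th. Then $\operatorname{Var}(X)\le\sum_j\mathbb E\|X-X^{(j)}\|^2$. This is the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1), summed over coordinates.
- **(F4)** Let $X_j$ be i.i.d., real, centered and bounded below. Suppose that $N\mathbb P(X_1>xc_N)\to x^{-\kappa}$ for all $x>0$, with $1<\kappa<2$. Then $c_N^{-1}\sum_{j\le N}X_j$ converges to a non-degenerate $\kappa$-stable law (Feller, 1971, Section XVII.5).

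### A.1 Setup and Preliminary Results

**Notation.** Let $m:=N+n$ and $U_j:=z_j-\bar x$. List all centered points as $v_j:=U_j$ for $j\le N$ and $v_{N+i}:=x_i-\bar x$ for $i\le n$. The index $j$ runs up to $N$, and the index $k$ runs up to $m$. Put

$$\xi_b(u):=\frac{e^{b^\top u}(u+\rho b)}{M(\beta_\infty)},\qquad \xi_k:=\xi_{\beta_\infty}(v_k),\qquad \Xi_N:=\sum_{j}\xi_j .$$

The existence of $\beta_\infty$ is proved independently, at the start of Section A.2. Constants $C$ do not depend on $N$ or on the sample.

Since $-\log\sigma(s)=-s+\log(1+e^s)$ and $\sum_i(x_i-\bar x)=0$,

$$\ell_N(\alpha,\beta)=-n\alpha+\sum_k\log\big(1+e^{\alpha+\beta^\top v_k}\big)+\frac\lambda2\|\beta\|^2. \tag{3}$$

As $0<n<m$, every $b$ has a unique $\alpha(b)$ for which the numbers $p_k(b):=\sigma(\alpha(b)+b^\top v_k)$ sum to $n$. This value minimizes $\ell_N(\cdot,b)$.

**Lemma 1 (Profile objective).** *The minimizer of $\ell_N$ exists and is unique, and $\alpha_N=\alpha(\beta_N)$. With $p_k:=p_k(\beta_N)$,*

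$$\sum_kp_k=n,\qquad \sum_kp_kv_k=-\lambda\beta_N, \tag{4}$$

$$\lambda\|\beta_N-b\|\le\Big\|\sum_kp_k(b)(v_k+\rho b)\Big\|\quad\text{for every }b, \tag{5}$$

$$\frac\lambda2\|\beta_N\|^2\le\ell_N(\alpha_N,\beta_N)\le n\log(em/n). \tag{6}$$

*Proof.* Partial minimization preserves convexity, so $G(b):=\ell_N(\alpha(b),b)$ is $\lambda$-strongly convex. By the implicit function theorem it is differentiable, with

$$\nabla G(b)=\sum_kp_k(b)v_k+\lambda b=\sum_kp_k(b)(v_k+\rho b).$$

This gives existence, uniqueness, (4) and (5). All terms of (1) are nonnegative, and $G(0)=n\log(m/n)+N\log(1+n/N)$. This gives (6). ∎

By (5), $\beta_N$ depends continuously on the data. By (6), $\|\beta_N\|^2\le C\log N$ for $N\ge2$, so all its moments exist.

Fix $K_0$ with $\mathbb P(\|U\|\le K_0)\ge3/4$. Let $\mathcal G_N$ be the event that $\|U_j\|\le K_0$ for at least $N/2$ indices $j$. Hoeffding's inequality gives $\mathbb P(\mathcal G_N^c)\le e^{-N/8}$.

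**Lemma 2 (Pathwise error bound).** *Let $N\ge4n$. On $\mathcal G_N$,*

$$Ne^{\alpha(b)}\le4n\,e^{K_0\|b\|}\quad\text{for every }b, \tag{7}$$

$$\|\beta_N-\beta_\infty\|\le\frac CN\Big(1+\|\Xi_N\|+\max_j\|\xi_j\|\Big). \tag{8}$$

*Proof.* Put $s:=\alpha(b)-K_0\|b\|$. Then $n\ge\frac N2\sigma(s)$, so $\sigma(s)\le2n/N\le1/2$ and $e^s\le4n/N$. This is (7).

Next apply (5) at $b=\beta_\infty$, using $\sigma(s)=e^s(1-\sigma(s))$:

$$\lambda\|\beta_N-\beta_\infty\|\le e^{\alpha(\beta_\infty)}M(\beta_\infty)\Big\|\sum_k\big(1-p_k(\beta_\infty)\big)\xi_k\Big\|\le\frac CN\Big(\Big\|\sum_k\xi_k\Big\|+n\max_k\|\xi_k\|\Big).$$

The $n$ concept terms are fixed, and (8) follows. ∎

### A.2 Proof of Consistency (Theorem 1)

**The limiting problem.** For $R\ge K_0$, let

$$M_R(\beta):=\mathbb E\big[e^{\beta^\top U}\mathbf 1_{\|U\|\le R}\big],\qquad \Phi_R(\beta):=\log M_R(\beta)+\frac\rho2\|\beta\|^2.$$

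The function $\Phi_R$ is finite, continuous and $\rho$-strongly convex. Let $\beta^R$ be its minimizer and $\phi_R$ its minimum. By monotone convergence, $\Phi_R\uparrow\Phi$. Hence $\phi_R\uparrow\phi$ for some $\phi\le\inf\Phi\le\Phi(0)=0$. For $R\le R'$,

$$\frac\rho2\|\beta^{R'}-\beta^R\|^2\le\Phi_R(\beta^{R'})-\phi_R\le\phi_{R'}-\phi_R .$$

So $\beta^R$ converges to some $\beta_\infty$. For each $R$ we have $\Phi_R(\beta_\infty)=\lim_{R'}\Phi_R(\beta^{R'})\le\phi$. Thus $\Phi(\beta_\infty)=\phi=\inf\Phi$, and in particular $0<M(\beta_\infty)<\infty$. Strong convexity of $\Phi$ gives uniqueness.

**Separation after truncation.** Write $\theta=(a,\beta)$. Set

$$\theta_\infty:=\big(\log(n/M(\beta_\infty)),\,\beta_\infty\big),\qquad J_*:=n\phi+n-n\log n.$$

With $\psi(x):=e^x-1-x\ge0$, define

$$J^R(\theta):=-na+e^aM_R(\beta)+\frac\lambda2\|\beta\|^2=n\Phi_R(\beta)+n\psi\Big(a+\log\frac{M_R(\beta)}n\Big)+n-n\log n .$$

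Fix $r>0$, and let $\mathcal S$ be the sphere of radius $r$ around $\theta_\infty$. We claim that $\inf_{\mathcal S}J^R>J_*$ for some $R$.

Otherwise there are points $(a_R,b_R)\in\mathcal S$ with $\limsup_{R\to\infty}J^R(a_R,b_R)\le J_*$. Since $\phi_R\to\phi$, the two nonnegative quantities

$$\Phi_R(b_R)-\phi_R\qquad\text{and}\qquad\psi\big(a_R+\log(M_R(b_R)/n)\big)$$

both tend to zero. The first limit gives $\|b_R-\beta^R\|\to0$. Hence $b_R\to\beta_\infty$, and

$$\log M_R(b_R)=\Phi_R(b_R)-\frac\rho2\|b_R\|^2\to\log M(\beta_\infty).$$

The second limit then gives $(a_R,b_R)\to\theta_\infty$, which is impossible on $\mathcal S$. Fix $R$ as in the claim.

**Uniform law of large numbers.** For $B<\infty$, expanding the exponential gives

$$\sup_{\|\beta\|\le B}\Big|\frac1N\sum_je^{\beta^\top U_j}\mathbf 1_{\|U_j\|\le R}-M_R(\beta)\Big|\le\sum_{q\ge0}\frac{B^q}{q!}\Big\|\frac1N\sum_jU_j^{\otimes q}\mathbf 1_{\|U_j\|\le R}-\mathbb E\big[U^{\otimes q}\mathbf 1_{\|U\|\le R}\big]\Big\|.$$

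The norms on the right are those of the Hilbert tensor powers. Each term tends to zero almost surely by (F1), and is at most $2(BR)^q/q!$. So the left side tends to zero almost surely.

**Conclusion by convexity.** We finish with the usual localization argument for convex objectives (Hjort and Pollard, 1993). By (3), the point $(\log A_N,\beta_N)$ minimizes the convex function

$$J_N(\theta):=-na+\sum_k\log\big(1+e^{a+\beta^\top v_k}/N\big)+\frac\lambda2\|\beta\|^2 .$$

The inequality $\log(1+x)\le x$ and the strong law give $\limsup_NJ_N(\theta_\infty)\le J_*$ almost surely.

For a lower bound on $\mathcal S$, keep only the references with $\|U_j\|\le R$, and use $\log(1+x)\ge x-x^2/2$. The quadratic terms sum to $\mathcal O(1/N)$ uniformly on $\mathcal S$. Hence, almost surely,

$$\liminf_N\inf_{\mathcal S}J_N\ge\inf_{\mathcal S}J^R>J_*.$$

Once $\inf_{\mathcal S}J_N>J_N(\theta_\infty)$, convexity places the minimizer inside the sphere. Let $r\to0$ along a sequence. ∎

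### A.3 Proof of the Exact Condition (Theorem 2)

#### A.3.1 The Score Identity and Linearization

Let $b$ be any vector and $\delta:=\beta_N-b$. By (4), $\sum_kp_k(v_k+\rho b)=-\lambda\delta$. Substituting $p_k=\frac{A_N}Ne^{b^\top v_k}e^{\delta^\top v_k}(1-p_k)$ gives the exact identity

$$\frac1N\sum_k(1+r_k)\,\xi_b(v_k)=-\rho_N\delta, \tag{9}$$

where

$$r_k:=e^{\delta^\top v_k}(1-p_k)-1,\qquad\rho_N:=\frac{\lambda}{A_NM(\beta_\infty)}.$$

By Theorem 1, $\rho_N\to\rho$ almost surely. If $|\delta^\top v_k|\le1$, then

$$|r_k|\le2|\delta^\top v_k|+p_k,\qquad|r_k-\delta^\top v_k|\le(\delta^\top v_k)^2+e\,p_k. \tag{10}$$

**Lemma 3 (Weight of distant references).** *For every $K$, almost surely,*

$$\limsup_{N\to\infty}\sum_{j:\|U_j\|>K}p_j\le n\,\mathbb E\big[w\,\mathbf 1_{\|U\|>K}\big].$$

*Proof.* By Theorem 1, $N\sigma(\alpha_N+\beta_N^\top u)\to ne^{\beta_\infty^\top u}/M(\beta_\infty)$ uniformly on $\|u\|\le K$. The strong law therefore gives $\sum_{j:\|U_j\|\le K}p_j\to n\mathbb E[w\mathbf 1_{\|U\|\le K}]$. Now use $\sum_jp_j\le n$ and $\mathbb Ew=1$. ∎

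**Lemma 4 (Linearization).** *Suppose that $\mathbb E[\|\xi\|(1+\|U\|)]<\infty$ and $\mathbb E\,\xi=0$. Let $c_N\to\infty$ satisfy*

$$\|\Xi_N\|+\max_j\|\xi_j\|=\mathcal O_{\mathbb P}(c_N),\qquad1+\max_j\|U_j\|=o_{\mathbb P}(N/c_N).$$

*Then $\beta_N-\beta_\infty=-H^{-1}\Xi_N/N+o_{\mathbb P}(c_N/N)$.*

*Proof.* Take $b=\beta_\infty$. By (8), $\delta=\mathcal O_{\mathbb P}(c_N/N)$, so $\eta:=\max_k|\delta^\top v_k|=o_{\mathbb P}(1)$. When $\eta\le1$, (10) gives

$$\Big\|\frac1N\sum_k(r_k-\delta^\top v_k)\xi_k\Big\|\le\eta\|\delta\|\,\frac1N\sum_k\|\xi_k\|\|v_k\|+\frac eN\sum_kp_k\|\xi_k\|.$$

The first term is $o_{\mathbb P}(c_N/N)$ by the strong law. For the second, every $K$ has a constant $C_K$ such that

$$\sum_kp_k\|\xi_k\|\le C_K+\max_j\|\xi_j\|\sum_{j:\|U_j\|>K}p_j .$$

Apply Lemma 3, letting first $N\to\infty$ and then $K\to\infty$. This shows that the left side is $o_{\mathbb P}(c_N)$. Identity (9) now reads

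$$\Big(\rho_NI+\frac1N\sum_k\xi_kv_k^\top\Big)\delta=-\frac{\Xi_N}N+o_{\mathbb P}(c_N/N).$$

By (F1) in the space of Hilbert–Schmidt operators, the operator on the left converges in operator norm to $\rho I+\mathbb E[\xi U^\top]$. This limit equals $H$ because $\mathbb E\,\xi=0$. Since $H\succeq\rho I$, it is invertible, and the claim follows. ∎

#### A.3.2 Sufficiency

Assume $\mathbb E\|Z\|^2<\infty$ and Condition 1. For every $\varepsilon>0$ we have $N\mathbb P(\|U\|>\varepsilon\sqrt N)\to0$. Hence $\max_j\|U_j\|=o_{\mathbb P}(\sqrt N)$, and the same holds for $\max_j\|\xi_j\|$. Cauchy–Schwarz gives $\mathbb E[\|\xi\|\|U\|]<\infty$. Lemma 4 with $c_N=\sqrt N$ yields

$$\sqrt N(\beta_N-\beta_\infty)=-H^{-1}\Xi_N/\sqrt N+o_{\mathbb P}(1). \tag{11}$$

Asymptotic normality follows from (F1).

By (6) and (8), for $N\ge4n$,

$$N\|\beta_N-\beta_\infty\|^2\le C\Big(1+\frac{\|\Xi_N\|^2}N+\frac1N\sum_j\|\xi_j\|^2+N\log N\cdot\mathbf 1_{\mathcal G_N^c}\Big).$$

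The variable $\|\Xi_N\|^2/N$ converges in distribution to the squared norm of a Gaussian vector. Both have mean $\mathbb E\|\xi\|^2$, so (F2) gives uniform integrability. The last two terms converge in $L^1$. Hence the left side is uniformly integrable.

The squared norm of the remainder in (11) is then uniformly integrable too, so the remainder tends to zero in $L^2$. The leading term is centered and has covariance exactly $\Sigma$. Cauchy–Schwarz gives $N\operatorname{Cov}(\beta_N)\to\Sigma$ in trace norm. ∎

#### A.3.3 Necessity

Assume $\mathbb E\|Z\|^2<\infty$, and suppose that $\sqrt N\|\beta_N-b_N\|$ is bounded in probability along a subsequence. We work along that subsequence and derive Condition 1. Theorem 1 forces $b_N\to\beta_\infty$. Put

$$\delta:=\beta_N-b_N,\qquad\zeta_j:=\xi_{b_N}(U_j),\qquad Q:=\Big(\sum_j\|\zeta_j\|^2\Big)^{1/2},\qquad\varepsilon:=\frac1{100}.$$

For each $N$, the vectors $\zeta_j$ are i.i.d.

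**The score is small.** Choose $B_0$ with $\mathbb P(\sqrt N\|\delta\|>B_0)\le\varepsilon/2$ for all $N$. Then choose $K$ with $\mathbb P(\|U\|>K)\le\varepsilon$ and

$$2B_0\big(\mathbb E[\|U\|^2\mathbf 1_{\|U\|>K}]\big)^{1/2}+n\,\mathbb E[w\mathbf 1_{\|U\|>K}]<\varepsilon .$$

Let $c:=\sup_N\sup_{\|u\|\le K}\|\xi_{b_N}(u)\|$, which is finite.

Recall that $\max_k\|v_k\|=o_{\mathbb P}(\sqrt N)$. For large $N$, the following therefore hold together with probability at least $1-\varepsilon$:

$$\sqrt N\|\delta\|\le B_0,\qquad\max_k|\delta^\top v_k|\le1,\qquad\rho_N\le2\rho,$$

$$\Big(\sum_{j:\|U_j\|>K}r_j^2\Big)^{1/2}\le2B_0\Big(\frac1N\sum_j\|U_j\|^2\mathbf 1_{\|U_j\|>K}\Big)^{1/2}+\sum_{j:\|U_j\|>K}p_j\le\varepsilon .$$

The last line uses (10), the strong law and Lemma 3.

On this event, multiply (9) by $N$, with $b=b_N$, and bound its terms in norm:

- The right side is at most $2\rho B_0\sqrt N$.
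- The concept terms are bounded by a constant.
- By (10), the terms $r_j\zeta_j$ with $\|U_j\|\le K$ contribute at most $c(2KB_0\sqrt N+n)$.
- By Cauchy–Schwarz, the remaining terms $r_j\zeta_j$ contribute at most $\varepsilon Q$.

So there is a constant $B_1$ such that, for large $N$,

$$\mathbb P\Big(\Big\|\sum_j\zeta_j\Big\|\le B_1\sqrt N+\varepsilon Q\Big)\ge1-\varepsilon. \tag{12}$$

**Symmetrization.** Let primes denote an independent copy of the sample, and put $\tilde Q^2:=\sum_j\|\zeta_j-\zeta_j'\|^2$. For fixed vectors $y_j$ and independent uniform signs $\epsilon_j$, the variable $X:=\|\sum_j\epsilon_jy_j\|^2$ satisfies

$$\mathbb EX=\sum_j\|y_j\|^2,\qquad\mathbb EX^2=(\mathbb EX)^2+2\sum_{i\ne j}(y_i^\top y_j)^2\le3(\mathbb EX)^2.$$

The Paley–Zygmund inequality gives $\mathbb P(X\ge\mathbb EX/4)\ge3/16$. The vectors $\zeta_j-\zeta_j'$ are independent and symmetric, so

$$\mathbb P\Big(\Big\|\sum_j(\zeta_j-\zeta_j')\Big\|\ge\tilde Q/2\Big)\ge3/16. \tag{13}$$

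Given the first sample, $\sum_j\|\zeta_j\|^2\mathbf 1_{\|U_j'\|>K}$ has mean at most $\varepsilon Q^2$. By Markov's inequality it is at most $3Q^2/4$ with probability at least $1-4\varepsilon/3$. In that case, restrict the sum defining $\tilde Q$ to the indices with $\|U_j'\|\le K$ and apply the triangle inequality. This gives

$$\tilde Q\ge Q/2-c\sqrt N. \tag{14}$$

Intersect the event in (13) with those in (12) and (14) and with their primed versions. The intersection has probability at least $\frac3{16}-2\varepsilon-\frac83\varepsilon>\frac18$. On it,

$$\frac{Q+Q'}8-\frac c2\sqrt N\le\frac{\tilde Q}2\le2B_1\sqrt N+\varepsilon(Q+Q').$$

Since $\varepsilon<1/8$, there is a constant $B_2$ such that, for large $N$,

$$\mathbb P\Big(Q\le B_2\sqrt N\ \text{ and }\ \Big\|\sum_j\zeta_j\Big\|\le B_2\sqrt N\Big)\ge\frac18. \tag{15}$$

**Passage to the limit.** Fix $R$. On the event in (15) we have $\frac1N\sum_j\|\zeta_j\|^2\mathbf 1_{\|U_j\|\le R}\le B_2^2$. By Cauchy–Schwarz, we also have

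$$\Big\|\frac1N\sum_j\zeta_j\mathbf 1_{\|U_j\|\le R}\Big\|\le\frac{B_2}{\sqrt N}+B_2\Big(\frac1N\sum_j\mathbf 1_{\|U_j\|>R}\Big)^{1/2}.$$

The functions $\xi_{b_N}$ converge to $\xi_{\beta_\infty}$ uniformly on the ball of radius $R$. Hence each of these averages converges in probability to a constant. The inequalities hold with probability at least $1/8$, so they hold for the limits:

$$\mathbb E\big[\|\xi\|^2\mathbf 1_{\|U\|\le R}\big]\le B_2^2,\qquad\big\|\mathbb E[\xi\mathbf 1_{\|U\|\le R}]\big\|\le B_2\,\mathbb P(\|U\|>R)^{1/2}.$$

Letting $R\to\infty$ gives Condition 1. This proves (ii).

Finally, suppose that $\liminf_NN\operatorname{Var}(\beta_N)<\infty$. By Chebyshev's inequality, $\sqrt N\|\beta_N-\mathbb E\beta_N\|$ is bounded in probability along a subsequence, so Condition 1 holds. This proves the last assertion of Theorem 2. ∎

### A.4 Proof of the Decay Exponent (Theorem 3)

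**Moments of the score.** Let $1\le\gamma<\kappa$. Hölder's inequality gives $\mathbb E[w^\gamma e^{c\|U\|}]<\infty$ for some $c>0$. Hence $\mathbb E\|\xi\|^\gamma<\infty$. If $\kappa>1$, the case $\gamma=1$ also justifies differentiating $M$ at $\beta_\infty$, so $\mathbb E\,\xi=\nabla\Phi(\beta_\infty)=0$.

If $\kappa>2$, then Theorem 2(i) applies. As $F_0$ is not a point mass, $\xi$ is not almost surely zero. Thus $\operatorname{tr}\Sigma>0$, and the exponent is $-1$. From now on, let $1\le\kappa\le2$.

**Upper bound.** For $\kappa=1$, the bound follows from (6). Otherwise take $1<\gamma<\kappa$. Symmetrization with random signs, Jensen's inequality and subadditivity of $x\mapsto x^{\gamma/2}$ give

$$\mathbb E\|\Xi_N\|^\gamma\le2^\gamma\,\mathbb E\Big(\sum_j\|\xi_j\|^2\Big)^{\gamma/2}\le2^\gamma N\,\mathbb E\|\xi\|^\gamma .$$

Also $\mathbb E\max_j\|\xi_j\|^\gamma\le N\mathbb E\|\xi\|^\gamma$. By (8) and (6), $\mathbb E\|\beta_N-\beta_\infty\|^\gamma\le CN^{1-\gamma}$. Using (6) once more gives $\operatorname{Var}(\beta_N)\le CN^{1-\gamma}\log N$. Let $\gamma\uparrow\kappa$.

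**A rare event.** Fix $0<\varepsilon<1/2$. Put $t_N:=(1+\varepsilon)\log N$ and $q_N:=\mathbb P(\beta_\infty^\top U>t_N)$. We have

$$\limsup_{t\to\infty}t^{-1}\log\mathbb P(\beta_\infty^\top U>t)\ge-\kappa,$$

since otherwise $w$ would have a finite moment of order larger than $\kappa$. The tail is monotone and $t_{N+1}/t_N\to1$, so $\limsup_N\log q_N/\log N\ge-\kappa(1+\varepsilon)$.

Put $C_1:=4/c_0$. Let $\mathcal E_N$ be the event that $\mathcal G_N$ holds, that $\max_j\|U_j\|\le C_1\log N$, and that $\beta_\infty^\top U_j>t_N$ for some $j$. By Markov's inequality and a union bound, the second requirement fails with probability $\mathcal O(N^{-3})$. Thus

$$\mathbb P(\mathcal E_N)\ge\tfrac12\min\{1,Nq_N\}-\mathcal O(N^{-3}).$$

Since $-2<1-\kappa(1+\varepsilon)<0$,

$$\limsup_N\frac{\log\mathbb P(\mathcal E_N)}{\log N}\ge1-\kappa(1+\varepsilon). \tag{16}$$

**The rare event moves the CAV.** Put $r:=\varepsilon/(2C_1)$. We claim that $\|\beta_N-\beta_\infty\|\ge r$ on $\mathcal E_N$ for all large $N$.

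Suppose not, and write $s_k:=\beta_N^\top v_k$. Then some $j$ has $s_j\ge(1+\varepsilon/2)\log N$, and (7) gives $me^{\alpha_N}\le C$. By (4), $\sum_kp_ks_k=-\lambda\|\beta_N\|^2\le0$. Since $p_k\le e^{\alpha_N+s_k}$, every $k$ satisfies $-p_ks_k\le e^{\alpha_N}$. Hence $p_js_j\le me^{\alpha_N}$, that is,

$$s_j\le me^{\alpha_N}\big(1+e^{-\alpha_N-s_j}\big)\le C+m/N .$$

This contradicts the lower bound on $s_j$ for large $N$, which proves the claim.

Let $\beta_N'$ be an independent copy of $\beta_N$. Then

$$\operatorname{Var}(\beta_N)=\frac12\mathbb E\|\beta_N-\beta_N'\|^2\ge\frac{r^2}8\,\mathbb P(\mathcal E_N)\,\mathbb P\big(\|\beta_N'-\beta_\infty\|\le r/2\big).$$

The last probability tends to one by Theorem 1. Apply (16) and let $\varepsilon\to0$. If the tail exponent converges, the same argument works with lower limits in place of upper limits. ∎

### A.5 Proof of the Finite-Sample Bound (Theorem 4)

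Put $t:=nD^2/\lambda=D^2/\rho$. We have $\|v_k-v_{k'}\|\le D$ for all $k,k'$. Also $\|v_k\|\le D$, because $\bar x$ is an average of the $x_i$.

**Deleting one reference.** Let $\beta^{(j)}$ be the CAV trained without $z_j$. For $k\ne j$, let $p_k':=\sigma(\alpha'+\beta_N^\top v_k)$, with $\alpha'$ chosen so that these numbers sum to $n$. This is possible because $N\ge2$.

Since $\sum_{k\ne j}p_k<n$, we have $\alpha'>\alpha_N$. The differences $p_k'-p_k$ are therefore positive, and they sum to $p_j$. Apply (5) to the reduced sample at $b=\beta_N$, and then use (4):

$$\lambda\|\beta^{(j)}-\beta_N\|\le\Big\|\sum_{k\ne j}p_k'v_k-\sum_kp_kv_k\Big\|=\Big\|\sum_{k\ne j}(p_k'-p_k)(v_k-v_j)\Big\|\le Dp_j .$$

The first inequality in (2) follows from (F3).

**Bounding the fitted probabilities.** The second inequality in (2) follows from the deterministic bound

$$\sum_kp_k^2\le\frac{n^2}m\cdot\frac{e^t-1}t. \tag{17}$$

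If $\beta_N=0$, then every $p_k$ equals $n/m$ and (17) holds. Otherwise let $r:=D\|\beta_N\|$, and let $k_0$ minimize $\beta_N^\top v_k$. Put $y_k:=\beta_N^\top(v_k-v_{k_0})\in[0,r]$. The smallest fitted probability is at most $n/m$, so $p_k\le p_{k_0}e^{y_k}\le\frac nme^{y_k}$. By (4),

$$0\le\frac1n\sum_kp_ky_k=-\rho\|\beta_N\|^2-\beta_N^\top v_{k_0}\le r-\frac{r^2}t .$$

In particular, $r\le t$. Convexity gives $e^y\le1+(e^r-1)y/r$ on $[0,r]$. Hence

$$\sum_kp_k^2\le\frac nm\sum_kp_ke^{y_k}\le\frac{n^2}m\Big(1+\frac{(t-r)(e^r-1)}t\Big).$$

Finally, $(t-r)(e^r-1)\le\int_0^t(e^s-1)\,\mathrm ds=e^t-1-t$. This proves (17).

**Identifying the limit.** We use the following criterion here and in Section A.6. If $M(b)<\infty$ and $\mathbb E[e^{b^\top U}(U+\rho b)]=0$, then $b=\beta_\infty$. Indeed, apply Jensen's inequality under the tilted law with density $e^{b^\top U}/M(b)$. It gives $\log M(\beta)-\log M(b)\ge-\rho b^\top(\beta-b)$, and so $\Phi(\beta)-\Phi(b)\ge\frac\rho2\|\beta-b\|^2$.

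**Sharpness.** Take all $x_i=0$ and put $s:=1/(t+2)$. Let $Z=0$ with probability $q$ and $Z=-D$ otherwise, where

$$\frac{1-q}q=\frac{1-s}s\,e^{t(1-s)}.$$

Tilting by $b:=D(1-s)/\rho$ gives the two points masses $s$ and $1-s$. The tilted mean is $-\rho b$, so $\beta_\infty=b$ and Condition 1 holds. We have

$$H=\rho+s(1-s)D^2\le2\rho.$$

The atom at zero alone gives

$$\mathbb E\,\xi^2\ge\frac{s^2(1-s)^2D^2}q\ge s(1-s)^3D^2e^{t(1-s)}\ge\frac{sD^2e^{t-1}}8 .$$

By Theorem 2,

$$\lim_{N\to\infty}N\operatorname{Var}(\beta_N)=\frac{\mathbb E\,\xi^2}{H^2}\ge\frac{t}{t+2}\cdot\frac{e^t}{32e\rho}\ge\frac{e^t-1}{64e\rho}.$$

The last step uses $e^{-t}\ge(2-t)/(2+t)$. ∎

### A.6 Proofs for Corollary 1 and the Examples

**Corollary 1.** The statements about sensitivities follow from Theorem 2(i) by linearity. For $l\notin\mathcal B$, the indicator $\mathbf 1\{g_l^\top\beta_N>0\}$ converges in probability to a constant. For $l\in\mathcal B$, the indicators converge jointly in distribution to $\mathbf 1\{g_l^\top Y>0\}$, where $Y\sim\mathcal N(0,\Sigma)$.

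The score is bounded, so its variance converges. By Sheppard's formula, the positivity indicators of two centered jointly Gaussian variables with correlation $r$ have covariance $\arcsin(r)/(2\pi)$. This gives the stated limit.

If $\mathcal B$ is empty, then $T$ is constant on a ball of some radius $c>0$ around $\beta_\infty$. So $\operatorname{Var}(T(\beta_N))\le\mathbb P(\|\beta_N-\beta_\infty\|\ge c)$, which is $o(1/N)$ by uniform integrability. ∎

**Exponential references.** The map $b\mapsto(1-b)^{-1}+\rho b$ is an increasing bijection from $(-\infty,1)$ to $\mathbb R$. Tilting by $b$ gives $Z$ the mean $(1-b)^{-1}$. The criterion of Section A.5 therefore shows that $\beta_\infty=b$, and

$$\xi=f(Z),\qquad f(z):=(1-b)e^{bz}\Big(z-\frac1{1-b}\Big).$$

This variable is centered. It is square integrable exactly when $b<1/2$, that is, when $\bar x<2+\rho/2$.

Now let $b>1/2$. Theorem 3 applies with $\kappa=1/b$, and the tail exponent converges. Put $c_N:=(1-b)N^b\log N$. On $[0,\infty)$ the function $f$ is continuous, bounded below and eventually increasing. It satisfies $f(\log N+y)/c_N\to e^{by}$ for every $y$. Hence $N\mathbb P(\xi>xc_N)\to x^{-1/b}$ for all $x>0$.

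It follows that $\max_j|\xi_j|=\mathcal O_{\mathbb P}(c_N)$, and by (F4) the sum $\Xi_N/c_N$ has a stable limit. Since $\max_j|U_j|=\mathcal O_{\mathbb P}(\log N)$, Lemma 4 transfers this limit to $\beta_N$. ∎

**Lognormal references.** For $\beta>0$ we have $M(\beta)=\infty$. For $\beta<0$, Jensen's inequality gives $\log M(\beta)\ge\beta\,\mathbb EU>0$. Thus $\beta_\infty=0$ and $\mathbb E\,\xi=\mathbb EU\ne0$, so Theorem 2(ii) applies. ∎

**Cauchy references.** Here $M$ is finite only at zero. So $\beta_\infty=0$, and $\xi=U$ is not integrable.

Let $\Lambda:=n\log(em/n)$. All terms of (1) are nonnegative, so (6) gives $-n\alpha_N\le\Lambda$ and $\alpha_N+\beta_NU_j\le\Lambda$ for every $j$. Hence $\beta_NU_j\le2\Lambda$ for every $j$.

Outside an event of probability $\mathcal O(e^{-cN^{1/4}})$, for some $c>0$, the sample contains values $U_j$ both above $N^{3/4}$ and below $-N^{3/4}$. In that case $|\beta_N|\le2\Lambda N^{-3/4}$. Using (6) on the exceptional event, we obtain

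$$\mathbb E\beta_N^2=\mathcal O\big(N^{-3/2}\log^2N\big)=o(1/N).\qquad∎$$
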